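# Exact Squared Functional Systems with Complex Values: Classification in the Irreducible Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we find all irreducible systems of complex-valued functions for which every non-negative Hermitian form in the functions is a sum of squared moduli of their linear combinations. Irreducibility holds, for example, for any real-analytic system on a connected manifold. Up to a change of basis and the addition of free variables, the answer consists of five families and two systems of six functions. This is a Hermitian counterpart of the theorems of Hilbert and of Blekherman, Smith and Velasco. We apply it to the S-lemma with a parameter, to multivariate trigonometric polynomials, and to holomorphic systems on compact hypersurfaces.

## 1 Introduction

Semidefinite programming can handle a continuum of linear inequalities $p(\xi)\ge0$, $\xi\in\Delta$, whenever they are equivalent to a representation of $p$ as a sum of squares. Nesterov [11] developed this observation for arbitrary finite systems of real or complex functions. Let $w=(w_1,\dots,w_m)$ be linearly independent complex functions on $\Delta$. He showed that the functions

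$$p(\xi)=\sum_k|q_k(\xi)|^2,\qquad q_k\in\operatorname{span}_{\mathbb C}\{w_1,\dots,w_m\},\tag{1}$$

form a linear image of the cone of Hermitian positive semidefinite matrices. We call the system *exact* if every non-negative function $w(\xi)^*Hw(\xi)$, $H=H^*$, has the form (1). The treatment of trigonometric polynomials and Nevanlinna–Pick problems in [11] rests on one instance of exactness, the Riesz–Fejér theorem. To know the scope of the approach, we need to know which systems are exact.

For real systems the answer is known. Hilbert [9] settled the case of all forms of a given degree. Blekherman, Smith and Velasco [4] proved that the exact irreducible real systems correspond to varieties of minimal degree. The reducible real case is treated in [3].

For complex systems a number of separate positive results are available:

- the S-lemma with two Hermitian constraints [8];
- the matrix Riesz–Fejér theorem and the Kalman–Yakubovich–Popov lemma [13];
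- the trigonometric systems in two variables found by Bakonyi and Nævdal [1];
- consequences of the theorem of Woronowicz on positive maps [15, 6].

These are not explained by the real classification. For instance, a general intersection of two quadrics does not have minimal degree. Hildebrand [10] studied exactness in its dual form, as the property that a section of the semidefinite cone is generated by matrices of rank one. He observed [10, Section 9] that the complex classification is more complicated than the real one already for $m=3$. The Hermitian analogues of Hilbert's seventeenth problem [5] concern a different question, since there the space of functions may be enlarged.

In this paper we give the complete list of exact complex systems that are irreducible (Theorem 1). To our knowledge no such list was known. Besides the examples above, it contains quadric bundles, a family related to complex symmetric matrices, and mixed real–complex versions of the varieties of minimal degree. Reducible systems and weighted sums of squares are not covered.

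The proof uses three classical devices. The first is Hilbert's perturbation of a sum of squares, as in [4, Section 3]. The second is projection of a variety from its own points. The third is the relation between quadrics of small rank and decompositions of the hyperplane class. Projections reduce an exact system to a very simple one. An equation of rank two, found near the end of this reduction, yields a factorization of the original system, and the symmetry among the centers of projection leaves only a few possible factorizations.

In Section 2 we state the classification and prove that the listed systems are exact. In Section 3 we prove that the list is complete. Section 4 contains applications, and two elementary lemmas are placed in the Appendix.

We write $x^*=\bar x^T$, and $\mathbb C\cdot W=\{\lambda x:\lambda\in\mathbb C,\ x\in W\}$. Angle brackets denote the complex span. For spaces $P,R$ of functions or sections, $PR$ is the span of the products.

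We use the following facts [7, 4]. An irreducible projective variety of codimension $s$, not contained in a hyperplane, has degree at least $s+1$ and lies on at most $\binom{s+1}2$ independent quadrics. Equality in one bound is equivalent to equality in the other, and then the variety is said to have *minimal degree*. Such varieties are projectively normal and are defined by quadrics. They are the projective spaces, quadrics, rational normal scrolls, and the Veronese surface and its cones. If such a variety is real and its real points are Zariski dense, then every quadratic form that is non-negative on the real points agrees there with a positive semidefinite form.

## 2 Classification theorem

### 2.1 Exact systems

The *value cone* $X\subseteq\mathbb C^m$ of the system $w$ is the closure of $\mathbb C\cdot w(\Delta)$. It spans $\mathbb C^m$. The system is exact if and only if every Hermitian form that is non-negative on $X$ agrees on $X$ with a positive semidefinite one. Thus exactness is a property of $X$.

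We call $X$ *irreducible* if $\{xx^*:x\in X\}$ is irreducible in the real Zariski topology. This holds if $w$ is real-analytic on a connected manifold. It is inherited by *subsystems*, that is, by bases of subspaces of $\langle w_1,\dots,w_m\rangle$.

Let $c$ be the real codimension of $X$ in $\mathbb C^m$. Let $N$ be the real space of Hermitian forms vanishing on $X$. We call them the *equations* of $X$. For any space $N_0$ of Hermitian forms put

$$K(N_0)=\{M\succeq0:\ \operatorname{tr}(HM)=0\ \ \forall H\in N_0\}.$$

The next lemma is standard (cf. [10, 12]).

**Lemma 1** *1). $X$ is exact if and only if $K(N)$ is the convex hull of $\{xx^*:x\in X\}$. In this case $X$ is the zero set of $N$.*

*2). If $X$ is the zero set of $N_0$ and all extreme rays of $K(N_0)$ have rank one, then $X$ is exact.*

*3). Let $M$ span an extreme ray of $K(N_0)$. If the restrictions of $N_0$ to the range of $M$ form a space of dimension $k$, then $(\operatorname{rank}M)^2\le k+1$.*

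*4). If $X$ is exact, then so is $X\times\mathbb C^k$.*

**Proof:**
The cone (1) is closed and its dual is $K(N)$ [11, Theorem 5]. The dual of the cone of non-negative forms is the convex hull of the matrices $xx^*$, which is closed since it has a compact base. This gives the criterion in 1). A rank-one matrix is a sum only of its own multiples, which gives the rest of 1). Item 2) follows from $K(N)\subseteq K(N_0)$.

In 3), the matrix $M$ can be moved within $K(N_0)$, in both directions, along any Hermitian matrix supported on its range and orthogonal to $N_0$. So these matrices form a line.

In 4), complete the squares in the free variables. What remains is a Hermitian form that is non-negative on $X$. □

### 2.2 The list

Fix integers $n_1,\dots,n_r\ge0$ with sum $n$. The *scroll* in $\mathbb C^{n+r}$ consists of the vectors with coordinates

$$x_{lk}=t_0^{\,n_l-k}\,t_1^{\,k}\,u_l,\qquad 1\le l\le r,\quad 0\le k\le n_l,\tag{2}$$

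where $t\in\mathbb R^2$ is a unit vector and $u\in\mathbb C^r$.

**Theorem 1** *An irreducible system is exact if and only if, after a complex linear change of coordinates, its value cone $X$ is of one of the following types.*

**I.** *The zero set of at most two Hermitian forms.*

**II.** *A scroll.*

**III.** *The part of a scroll with $n\ge1$ on which $u^*Q(t)u=0$. Here $Q(t)$ is Hermitian, and $Q_{kl}$ is a binary form of degree $n_k+n_l-n+1$ (zero if this number is negative).*

**IV.** *The set of $x$ for which $Fx$ and $\overline{Gx}$ are linearly dependent over $\mathbb C$, where $F$ and $G$ are complex matrices of the same size.*

**V.** *The set $\mathbb C\cdot\Gamma$, where $\Gamma$ is the cone of real points of a variety of minimal degree, with dense real points, in the real vector space $W=\mathbb R^b\times\mathbb C^{m-b}$. It is required that every real quadratic form vanishing on $\Gamma$ be Hermitian on $0\times\mathbb C^{m-b}$.*

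**VI.** *The set $X^\circ\times\mathbb C^{m-6}$, where $X^\circ\subset\mathbb C^6$ is one of the cones*

$$\{u\otimes z:\ u\in\mathbb C^2,\ z\in\mathbb R^3\},\qquad\{\bar u\otimes u\otimes u:\ u\in\mathbb C^2\}.$$

*All value cones of these types are exact, whether or not they are irreducible.*

The types overlap. Type II with $r=1$ gives the trigonometric and Nevanlinna–Pick systems of [11]. Type V with $b=m$ is the real classification of [4]. The last cone in VI belongs to the system $\{\zeta^k\bar\zeta^{\,l}:\ 0\le k\le2,\ 0\le l\le1\}$ on the complex plane.

The proof also gives two restrictions that are convenient in applications.

**Theorem 2** *Let $X$ be irreducible and exact. Then the complex Zariski closure of $X$ is the cone over a variety of minimal degree. Moreover, for some integer $s$ with $0\le s\le c/2$,*

$$\dim N=\binom{c-s+1}2+\binom{s+1}2\ \ge\ \left\lfloor\frac{(c+1)^2}4\right\rfloor.\tag{3}$$

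### 2.3 Exactness of the listed systems

**Type I.** Apply items 3) and 2) of Lemma 1.

**Type II.** We recall the argument of [13]. Put $Fx=(x_{lk})_{k<n_l}$ and $Gx=(x_{l,k+1})_{k<n_l}$. The scroll is the set where $t_1Fx=t_0Gx$ for some real $t\ne0$. Equivalently, $Fx(Gx)^*$ is Hermitian, which amounts to $n^2$ equations.

Let $M=UU^*$, with $U$ of full column rank, satisfy $FMG^*=GMF^*$. Then $(F+iG)M(F+iG)^*=(F-iG)M(F-iG)^*$, so

$$(F+iG)U=(F-iG)U\Theta$$

for a unitary $\Theta$. Multiplying $U$ by a unitary matrix, we make $\Theta$ diagonal. Then every column of $U$ lies on the scroll. Thus $M$ is a sum of $\operatorname{rank}M$ matrices $xx^*$ with $x$ on the scroll.

**Type III.** Let $\phi$ be a real binary form of degree $n-1$. By the degree condition, $\phi(t)\,u^*Q(t)u$ is the restriction to the scroll of a Hermitian form in $x$. Hence $X$ is the zero set of a space $N_0$ of dimension at most $n^2+n$.

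Let $M$ span an extreme ray of $K(N_0)$. By Lemma 1 its rank is at most $n$. So $M$ is a sum of at most $n$ terms $x_kx_k^*$, where $x_k$ has parameters $(t^{(k)},u^{(k)})$, and

$$\sum_k\phi(t^{(k)})\,u^{(k)*}Q(t^{(k)})u^{(k)}=0\qquad\forall\phi.$$

We may assume that proportional vectors $t^{(k)}$ are equal. The form $\phi$ takes arbitrary values at $n$ non-proportional points. Therefore the terms with a common value of $t$ add up to an element of $K(N_0)$. By extremality, the range of $M$ lies in the subspace (2) with $t$ fixed. On this subspace $N_0$ reduces to at most one form, so $M$ has rank one.

**Type IV.** Here the equations say that $Fx(Gx)^*$ is symmetric. Let $M=UU^*$ span an extreme ray, with $U$ of full column rank. It is enough to find $z\neq0$ with $x=Uz\in X$, since then a small multiple of $xx^*$ can be subtracted from $M$.

Put $F_1=FU$ and $G_1=\overline{GU}$, so that $F_1G_1^T=G_1F_1^T$. If $F_1$ has a kernel, take $z$ in it. Otherwise let $LF_1=I$. Then $S=LG_1$ is symmetric and $G_1=F_1S$. As in the Takagi factorization, the real-linear map $z\mapsto S\bar z$ is self-adjoint, so $S\bar z=\sigma z$ for some $z\ne0$. Then $\overline{GUz}=\sigma FUz$.

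**Type V.** The cone $\mathbb C\cdot\mathbb R^b$ is exact, because on it a Hermitian matrix can be replaced by its real part. By Lemma 1, $\mathbb C\cdot W$ is exact.

Let a Hermitian form $H$ be non-negative on $X$. By [4], there is a real quadratic form $q$ vanishing on $\Gamma$ such that $H-q\ge0$ on $W$. Since $q$ is Hermitian on $0\times\mathbb C^{m-b}$, it extends to a Hermitian form $\tilde q$ on $\mathbb C^m$. Then $\tilde q$ vanishes on $X$, and $H-\tilde q$ agrees on $\mathbb C\cdot W$ with a positive semidefinite form.

**Type VI.** By Lemma 1 we may take $m=6$. We use the theorem of Woronowicz [15]: if a matrix on $\mathbb C^2\otimes\mathbb C^3$ and its partial transpose are positive semidefinite, then it is a sum of matrices $uu^*\otimes zz^*$. Let $M\in K(N)$. Then $M$ is a real linear combination of matrices $xx^*$, $x\in X$.

For the first cone, $M$ equals its transpose in the second factor. So it is a sum of matrices $uu^*\otimes zz^*$. Averaging with the transpose replaces $zz^*$ by its real part, which gives the required decomposition.

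For the second cone (cf. [6]), let $M'$ be the transpose of $M$ in the first factor. It is the same linear combination of the matrices $u^{\otimes3}(u^{\otimes3})^*$. A linear form in $u^{\otimes3}$ is a binary cubic $l_1l_2l_3$. Since $|l_1l_2l_3|^2=|\bar l_1l_2l_3|^2$ is the squared modulus of a linear form in $x$, we have $M'\succeq0$. Hence $M'$ is a sum of matrices $uu^*\otimes zz^*$. Each $u\otimes z$ lies in the range of $M'$, so it is a symmetric tensor and $z$ is proportional to $u\otimes u$. It remains to transpose back.

## 3 Completeness of the list

Throughout this section $X$ is irreducible and exact.

### 3.1 Complexification

Let $Y\subseteq\mathbb P^{m-1}\times\mathbb P^{m-1}$ be the Zariski closure of the points $([x],[\bar x])$, $0\ne x\in X$. It is irreducible of dimension $d=2m-2-c$, and it is preserved by the conjugation $([x],[y])\mapsto([\bar y],[\bar x])$. The fixed points of the conjugation are called *real*. By Lemma 1, all real points of $Y$ come from $X$.

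Let $A$ and $B$ be the spaces of linear forms in $x$ and in $y$. The complexification $\mathcal N\subseteq A\otimes B$ of $N$ is the space of bilinear forms vanishing on $Y$. We call its elements equations as well. No equation has rank one, because $Y$ is irreducible and $X$ spans $\mathbb C^m$.

The *left and right supports* of a set of bilinear forms are the smallest subspaces $A'$, $B'$ such that the set lies in $A'\otimes B'$. The two supports of $\mathcal N$ are conjugate to each other. For $Q\in A\otimes B$ and points $p,q\in Y$, we denote by $Q(p,q)$ the value of $Q$ at the $x$-coordinates of $p$ and the $y$-coordinates of $q$.

We call $X$ *flat* if $X=\mathbb C\cdot W$ for a real subspace $W$. In suitable coordinates we can then take $W=\mathbb R^a\times\mathbb C^{m-a}$ with $a\ge1$. In this case $c=a-1$, the variety $Y$ is rational, and $\mathcal N$ has the basis $x_ky_l-x_ly_k$, $k<l\le a$.

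### 3.2 Projections

Let $m\ge2$, and let $p$ be a smooth real point of $Y$. Choose coordinates $x=(x_0,z)$ with $p=(1,0)$. In the chart $x_0=1$, the set $X$ is a real manifold near $z=0$. Its tangent space $T\subseteq\mathbb C^{m-1}$ has real codimension $c$. Denote by $X'$, $Y'$, $N'$ the objects attached to the subsystem $z$.

**Lemma 2** *1). $X'$ is irreducible and exact, and its equations vanish on $T$.*

*2). $\dim N=\dim N'+c$, and $Y$ is an irreducible component of the zero set of $\mathcal N$.*

*3). Either the projection $Y\dashrightarrow Y'$ is birational, or $X$ is flat, or $c=\dim N=1$.*

**Proof:**
1). If a sum of squared moduli vanishes at $p$, then each of its terms depends only on $z$. This proves exactness. Every vector of $T$ is a limit of real multiples of vectors $z$ with $(1,z)\in X$, so $T\subseteq X'$.

2). Write $T=\{\operatorname{Im}l_1=\dots=\operatorname{Im}l_c=0\}$, where the complex linear forms $l_k$ are independent over $\mathbb R$. For a large constant $C$,

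$$|\operatorname{Im}(\bar x_0l_k(z))|\le C\|z\|^2\quad\text{on }X.$$

Near $p$ this follows from tangency. Away from $p$ it holds because $|x_0|/\|z\|$ is bounded. Applying exactness to $C\|z\|^2+\operatorname{Im}(\bar x_0l_k(z))$, we obtain equations

$$\operatorname{Im}(\bar x_0l_k(z))=H_k(z),\qquad k=1,\dots,c,\tag{4}$$

with Hermitian forms $H_k$. Every equation of $X$ has the form $\operatorname{Im}(\bar x_0l(z))=H(z)$ with $\operatorname{Im}l=0$ on $T$. Hence (4) is a basis of $N/N'$. These $c$ equations have independent differentials at $p$, so $Y$ is a component of the zero set of $\mathcal N$.

3). The equations are affine in the pair $(x_0,y_0)$. So the fibers of the projection on the zero set of $\mathcal N$ are affine spaces. Since $Y$ is a component of this set, the fiber through a general point of $Y$ lies in $Y$. Thus the projection is birational if and only if the matrix

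$$\big(\,l_k(z),\ \overline{l_k(z)}\,\big)_{k=1}^c\tag{5}$$

has rank two at a general point of $X$.

Suppose that this fails. If $c=0$, then $X=\mathbb C^m$ is flat. If $c=1$, then the hypersurface $Y$ is defined by the bilinear form (4), which is irreducible since its rank is not one. So $\dim N=1$.

Let $c\ge2$. At each point of $X$, the numbers $l_k(z)$ become real after multiplication by a common phase. Therefore $X=S^1\cdot(X\cap U)$, where $S^1$ is the unit circle and $U=\mathbb C\times T$. Since $\dim U=\dim X$, the set $X\cap U$ has codimension at most one in $U$. On $U$ the equations (4) read

$$l_k(z)\operatorname{Im}x_0+H_k(z)=0.$$

These real quadratic forms are linearly independent, because a real combination of the $l_k$ that vanishes on $U$ vanishes on $X$. Hence the first two of them have a common real linear factor. It follows that $X\cap U\subseteq W\cup U'$, where $W$ and $U'$ are subspaces of codimension one and two in $U$.

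Now $\dim(S^1\cdot U')<\dim X$, so $X\cap(\mathbb C\cdot W)$ has dimension $\dim X$. By irreducibility, $X\subseteq\mathbb C\cdot W$. Also $X\cap W$ has dimension $\dim W$, so $W\subseteq X$. Thus $X$ is flat. □

We now project repeatedly. Fix a resolution of singularities $\tilde Y\to Y$ and a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which it is defined. Choose real points $p_1,p_2,\dots$ so that no tuple $(p_1,\dots,p_j)$ lies on a proper subvariety of $Y^j$ defined over $\Bbbk$. This is possible because each such subvariety meets the manifold of smooth real points in a null set.

Every finite permutation of these points is induced by an automorphism of $\mathbb C$ over $\Bbbk$. So algebraic statements about them, with coefficients in $\Bbbk$, are invariant under permutations. We refer to this as *symmetry*.

Let $A_j\subseteq A$ be the space of forms vanishing at $p_1,\dots,p_j$. Denote by $X_j,Y_j,N_j$ the objects attached to this subsystem. Let $s$ be the first index for which $X_s$ is flat, or has codimension one and a single equation. It exists because a system of one function is flat. By Lemma 2 all previous projections are birational, so each of them lowers the codimension by two.

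Suppose that $X_s$ has codimension one and a single equation. If $s=0$, then $X$ is of type I and both theorems hold. If $s\ge1$, then the equation vanishes on a real subspace of codimension three, by Lemma 2. So it cannot be definite on a complex plane. Hence it has exactly one eigenvalue of each sign, and $X_s$ is flat.

From now on we may therefore assume that $X_s$ is flat, with parameter $a$. Lemma 2 gives

$$c=2s+a-1,\qquad \dim N=\binom a2+\sum_{k=1}^s(a-1+2k)=\binom{a+s}2+\binom{s+1}2.\tag{6}$$

Let $Z_j$ be the image of $Y_j$ in the first factor. Let $\mathcal A$, $\mathcal B$ be the pull-backs to $\tilde Y$ of the hyperplane bundles of the two factors.

**Lemma 3** *For $j\le s$ the variety $Z_j$ has minimal degree. Moreover, $H^0(\tilde Y,\mathcal A)=A$ and $H^0(\tilde Y,\mathcal B)=B$.*

**Proof:**
Each $Y_j$ is a component of a set defined by bilinear equations. So the general fibers of $Y_j\to Z_j$ are projective spaces. Hence the field $\mathbb C(Z_j)$ is algebraically closed in $\mathbb C(Y_j)=\mathbb C(Y)$.

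The variety $Z_s$ is the whole projective space. Let $j<s$, and suppose that $Z_j$ is not the whole space. Then its projection onto $Z_{j+1}$ from the general point $p_{j+1}$ is generically finite. Since $\mathbb C(Z_{j+1})$ is algebraically closed in $\mathbb C(Y)$, this projection is birational. It therefore lowers both the degree and the codimension by one. The first statement follows by descending induction.

In particular, $Z_0$ is projectively normal. The map $\tilde Y\to Z_0$ has irreducible general fibers, so $H^0(\tilde Y,\mathcal A)=H^0(Z_0,\mathcal O(1))=A$. The same argument applies to the second factor. □

Theorem 2 follows from (6) and Lemma 3, since the sum in (3) is smallest at $s=\lfloor c/2\rfloor$.

### 3.3 Blocks

A *block of size $b\ge2$* consists of independent forms $f_1,\dots,f_b\in A$ and $g_1,\dots,g_b\in B$ such that $f_k/g_k$ is the same on $Y$ for all $k$. We call this common quotient $\rho$ the *ratio* of the block. If all these forms vanish at $p_1,\dots,p_j$, we speak of a block of $X_j$.

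A block gives $\binom b2$ independent equations $f_kg_l-f_lg_k$. Conversely, an equation of rank two gives a block of size two. Any non-zero linear combination $Q$ of the equations of a block satisfies

$$Q(p,q)/Q(q,p)=-\rho(p)/\rho(q).\tag{7}$$

Thus $Q$ determines $\rho$ up to a constant factor.

The next lemma turns a block of a projection into a factorization of the original system.

**Lemma 4** *Suppose that $X_j$ has a block of size $b$. Then there are spaces $P,P',R$ of all sections of three line bundles on $\tilde Y$, defined over $\Bbbk$, and a set $I\subseteq\{1,\dots,j\}$ with the following properties.*

*1). $PR\subseteq A$ and $P'R\subseteq B$. Any non-zero $e\in P$, $e'\in P'$ and independent $h_k\in R$ give a block $(eh_k;\,e'h_k)$ with ratio $e/e'$.*

*2). The given block has this form, and for it the divisors of $e$ and $e'$ have no common component. Both $e$ and $e'$ vanish at $p_l$ for $l\in I$, and all $h_k$ vanish at the other points $p_l$, $l\le j$.*

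*3). $\dim P\ge|I|+1$, $\ \dim P'\ge|I|+1$, $\ \dim R\ge b+j-|I|$.*

**Proof:**
The ratio is a rational section of $\mathcal A\otimes\mathcal B^{-1}$. Write its divisor as $E-E'$, where $E$ and $E'$ are effective and have no common component. Let $e$, $e'$ be their defining sections, so that $\rho=e/e'$. Then $h_k=f_k/e=g_k/e'$ are regular sections of $\mathcal A(-E)\cong\mathcal B(-E')$. Put

$$P=H^0(\mathcal O(E)),\qquad P'=H^0(\mathcal O(E')),\qquad R=H^0(\mathcal A(-E)).$$

Item 1) follows from Lemma 3. If some $h_k$ does not vanish at $p_l$, $l\le j$, then both $e$ and $e'$ do. This gives 2).

Since $\tilde Y$ is rational, its Picard group is discrete, and all its line bundles are defined over $\Bbbk$. So each of our points imposes an independent condition on $P$, $P'$ and $R$, as long as a non-zero section remains. This gives 3). □

### 3.4 Recognition of types II–V

We say that linear forms $f_k$ have a *common phase* if all products $f_k\bar f_l$ are real on $X$. Vanishing at a real point imposes at most one real condition on the real combinations of such forms.

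**Lemma 5** *Suppose that $X$ has a block of size $b=a+s$ with ratio $\rho$. If $|\rho|$ is constant on the real points, then $X$ is of type V. If it is not constant and $a=1$, then $X$ is of type IV.*

**Proof:**
In the first case we normalize $|\rho|=1$. The map $f\mapsto\rho\bar f$ is an antilinear involution of the space $\{f\in A:\rho\bar f\in A\}$, which contains $f_1,\dots,f_b$. Its fixed elements have a common phase. So in suitable coordinates $X\subseteq\mathbb C\cdot W$, where $W=\mathbb R^b\times\mathbb C^{m-b}$.

The set $X\cap\{x_1=1\}$ lies in $W$. Let $V$ be its Zariski closure in $\mathbb P(W\otimes_{\mathbb R}\mathbb C)$. This variety is birational to $Y$ and has dense real points. By (6), its codimension is $(2m-b-1)-d=s$.

Suppose that $V$ lies in a hyperplane. Then $X\subseteq\mathbb C\cdot W_1$ for a real hyperplane $W_1$ of $W$, so $b+1$ independent forms have a common phase. Hence $a+1$ independent forms of $A_s$ have a common phase. This contradicts $\dim N_s=\binom a2$.

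By (6), the restrictions of $N$ to $W$ span $\dim N-\binom b2=\binom{s+1}2$ independent quadrics vanishing on $V$. Therefore $V$ has minimal degree, and these are all its quadrics. Their real zero set is $X\cap W$. So $X$ is of type V with $\Gamma=X\cap W$.

In the second case, the conjugate block has ratio $1/\bar\rho$, which is not proportional to $\rho$. By (7), the two blocks together give $2\binom{s+1}2$ independent equations. By (6) they span $\mathcal N$. Hence $X$ is the set on which the vectors $(f_k(x))$ and $(g_k(\bar x))$ are linearly dependent. This is type IV. □

**Lemma 6** *Let $a\le2$ and $s\ge1$. Suppose that a non-constant rational function $\tau$ on $Y$ is real at the real points, and that*

$$n:=\dim\{f\in A:\ \tau f\in A\}\ \ge\ s+a-1.$$

*Then $X$ is of type II or III.*

**Proof:**
Multiplication by $\lambda+\mu\tau$ is injective for all $(\lambda,\mu)\ne0$. By Kronecker's normal form for matrix pencils, $A$ has a basis

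$$\tau^ku_l,\qquad 1\le l\le r,\quad 0\le k\le n_l,\qquad\text{where }\ \textstyle\sum_l n_l=n,\quad r=m-n.$$

Substituting this basis and its conjugate, we map $A\otimes B$ onto the space of formal expressions $u^*H(\tau)u$ with $\deg H_{kl}\le n_k+n_l$. The kernel consists of the equations of the scroll. It is contained in $\mathcal N$, and its dimension is

$$m^2-\sum_{k,l}(n_k+n_l+1)=n^2.$$

If $a=2$, then $\dim N=(s+1)^2$ by (6). So the kernel is all of $\mathcal N$, and $X$ is the scroll.

If $a=1$, then $\dim N=s^2+s$. So $n=s$ and $d=2r-2$. The map $(\tau,[u],[\bar u])$ sends $Y$ birationally onto a hypersurface in $\mathbb C\times\mathbb P^{r-1}\times\mathbb P^{r-1}$. Let $\Phi$ be its irreducible equation.

The image of $\mathcal N$ has dimension $n$ and consists of all multiples of $\Phi$ that satisfy the degree bounds. Hence $\Phi$ has degree at most one in each of $u$ and $\bar u$. These two degrees are equal by conjugation, and they are not zero because $\tau$ is not constant. So we can take $\Phi=u^*Q(\tau)u$ with Hermitian $Q$. The admissible multiples are $\phi(\tau)\Phi$ with $\phi$ of bounded degree, and the bound must be $n-1$. Thus $\deg Q_{kl}\le n_k+n_l-n+1$. After homogenization, the zero set of $N$ is of type III. □

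### 3.5 End of the proof of Theorem 1

If $s=0$, then $X$ is flat, which is type V with $\Gamma=W$. If $s=a=1$, then $\dim N=2$, which is type I. We exclude these cases.

**Step 1. The case $a\ge3$.** The flat cone $X_s$ has a block of size $a$ with $|\rho|=1$, and this block accounts for all its equations. Apply Lemma 4 to it.

Suppose that $l\in I$. Choose $\tilde e\in P$, not proportional to $e$, that vanishes at the points with indices in $I\setminus\{l\}$. Choose two independent combinations of $h_1,\dots,h_a$ that vanish at $p_l$. Together with $e'$, they give a block of $X_s$ with ratio $\tilde e/e'$. This contradicts (7).

Hence $I$ is empty and $\dim R\ge a+s$. By Lemma 5, $X$ is of type V.

**Step 2. A block of size two for $a\le2$.** Put $j=s+a-2$. Then $j\ge1$ and $\dim N_j=3-a$. We claim that $X_j$ has a block of size two. For $a=2$ this is the block of the flat cone $X_s$.

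Let $a=1$, so that $s\ge2$ and $d=2(m-s)-2$. No non-zero bilinear form vanishes on $Z_{s-2}\times\bar Z_{s-2}$. So $Y_{s-2}$ is a proper subvariety of this product, and $\dim Z_{s-2}>d/2$. In other words,

$$Z_{s-2}\subseteq\mathbb P^{m-s+1}\ \text{ has codimension at most one.}\tag{8}$$

Let $T\subset\mathbb C^{m-s+1}$ be the tangent space of $X_{s-2}$ at $p_{s-1}$, as in Lemma 2. It has real codimension four, and the pencil $N_{s-1}$ vanishes on it. The space $T+iT$ is the image of the differential of $Y_{s-2}\to Z_{s-2}$ at a general point. By (8), it is the whole space or a hyperplane.

- If it is the whole space, then $T\cong\mathbb R^4\times\mathbb C^{m-s-3}$. The pencil consists of skew-symmetric $4\times4$ matrices, and a complex root of the Pfaffian gives an equation of rank two.
- If it is a hyperplane, then $T\cong\mathbb R^2\times\mathbb C^{m-s-2}$ inside it. The restrictions of the pencil to the hyperplane are multiples of one form. So some non-zero equation vanishes on the hyperplane, and it has rank two.

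This proves the claim. Apply Lemma 4 to this block and put $\alpha=|I|$. Then

$$\dim P=\dim P'=\alpha+1,\qquad\dim R=j-\alpha+2.\tag{9}$$

Indeed, a larger $R$ would give a block of $X_j$ of size three, and so three equations. A larger $P$ or $P'$ would give two independent equations of $X_j$ of rank two with a common right or left support. This is impossible if $\dim N_j=1$, and it is excluded by Lemma 7 of the Appendix if $\dim N_j=2$.

By (9), each $\alpha$-element set $J\subseteq\{1,\dots,j\}$ determines sections $e_J\in P$ and $e'_J\in P'$ vanishing at the points with indices in $J$, up to constant factors. It also determines a plane $R_J\subseteq R$ of sections vanishing at the other $j-\alpha$ points. These give an equation $Q_J$ of $X_j$, of rank two, with supports $e_JR_J$ and $e'_JR_J$.

By symmetry, $e_J$ and $e'_J$ have no common component. So by (7) the equation $Q_J$ determines the divisor of $e_J$. This divisor contains $p_l$ exactly when $l\in J$. Therefore

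$$\text{the }\tbinom j\alpha\text{ equations }Q_J\text{ are pairwise non-proportional.}\tag{10}$$

**Step 3. The cases $\alpha=0$ and $\alpha=j$.** If $\alpha=0$, then $\dim R=a+s$. So $X$ has a block of size $a+s$ with the same ratio, which has modulus one when $a=2$. Lemma 5 applies.

Let $\alpha=j$. Then $\dim P=\dim P'=s+a-1$ and $R=\langle h_1,h_2\rangle$. Put $\tau=h_2/h_1$. Both $h_1P$ and $\tau h_1P$ lie in $A$. So Lemma 6 applies as soon as $\tau$ is real for some choice of basis in $R$. For $a=2$ this holds by the choice of the block.

Let $a=1$. The sections of $P$ vanishing at $p_1,\dots,p_{s-2}$ form a plane, so $\dim(A_{s-2}\cap\tau A_{s-2})\ge2$. Using $P'$ and conjugating, we get the same inequality for $\bar\tau$. In view of (8), Lemma 8 of the Appendix leaves two possibilities.

The first is that $A_{s-2}$ contains four independent forms $\theta,\ \theta\operatorname{Re}\tau,\ \theta\operatorname{Im}\tau,\ \theta|\tau|^2$. They have a common phase, so two independent forms of $A_s$ have a common phase. This contradicts $N_s=0$.

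Hence $\bar\tau$ is a fractional-linear function of $\tau$. Then the values of $\tau$ at the real points lie on a circle or a line, and a change of basis in $R$ makes them real.

**Step 4. The case $0<\alpha<j$.** By (10) we have $a=1$, and Lemma 7 gives $\binom{s-1}\alpha\le3$. Thus

$$(s,\alpha)\in\{(3,1),\ (4,1),\ (4,2)\}.$$

By Lemma 5 we may assume that $X$ has no block of size $s+1$.

We first split off the free variables. For $k<l\le s+1$, let $\mathcal N^{kl}$ be the space of equations of the subsystem vanishing at all of $p_1,\dots,p_{s+1}$ except $p_k$ and $p_l$. We claim that $\mathcal N^{kl}$ is a plane in $PR\otimes P'R$, on which the map

$$Q\mapsto\big(Q(p_k,p_l),\,Q(p_l,p_k)\big)$$

is injective. By symmetry it suffices to take $k=s$, $l=s+1$. Then the plane is $\mathcal N_{s-1}$, which is spanned by the $Q_J$. Injectivity is the rank condition (5) for the birational projection $Y_{s-1}\dashrightarrow Y_s$.

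The above map vanishes on the planes belonging to all other pairs. So the sum of the planes is direct, and by (6) it equals $\mathcal N$. Together with item 1) of Lemma 4, this shows that the supports of $\mathcal N$ are $PR$ and $P'R$. They are conjugate, and we denote their dimension by $m^\circ$. It follows that $X=X^\circ\times\mathbb C^{m-m^\circ}$, where $X^\circ$ is the value cone of the subsystem $PR$. Since $c=2s$, its complexification $Y^\circ$ has dimension

$$d^\circ=2(m^\circ-1-s)>0.$$

The function field of $Y^\circ$ is generated by the quotients of elements within each of $P$, $P'$ and $R$. Let $S$ be the image of $Y$ under the rational map given by $R$.

When $\alpha=1$, let $t$ and $t'$ be the quotients of two basis elements of $P$ and of $P'$. Then $d^\circ\le2+\dim S$, and

$$\dim(R\cap tR)=\dim(R\cap t'R)=2\dim R-m^\circ.\tag{11}$$

If this number is positive, then $t$ and $t'$ are quotients of elements of $R$, and so $d^\circ=\dim S$.

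*Case $(3,1)$.* Here $\dim R=3$, and $m^\circ$ is 5 or 6. Suppose that $m^\circ=5$. By (11), $P$ and $P'$ are rational multiples of planes in $R$. So $PR$ and $P'R$ are rational multiples of five-dimensional subspaces of $RR$. Since $\dim RR\le6$, these subspaces share a four-dimensional subspace. This is a block of size four, which was excluded.

Hence $m^\circ=6$ and $d^\circ=4$. So $Y^\circ=\mathbb P^1\times\mathbb P^1\times\mathbb P^2$, with hyperplane bundles $\mathcal O(1,0,1)$ and $\mathcal O(0,1,1)$. The conjugation exchanges these bundles, so it exchanges the first two factors. On $\mathbb P^2$ it induces an antiholomorphic involution, which is the usual one in suitable coordinates. Thus $X^\circ$ is the first cone of type VI.

*Case $(4,1)$.* Here $\dim R=4$ and $d^\circ=2m^\circ-10\le5$. So $m^\circ\le7$, and by (11) we have $d^\circ=\dim S\le3$. Hence $d^\circ=2$ and $m^\circ=6$. Lemma 8 now applies to $R$, $t$, $t'$.

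If $t'$ were a fractional-linear function of $t$, then $P'$ would be a rational multiple of $P$, giving a block of size six. So $R=\theta\langle1,t,t',tt'\rangle$, and $Y^\circ=\mathbb P^1\times\mathbb P^1$ with hyperplane bundles $\mathcal O(2,1)$ and $\mathcal O(1,2)$. The conjugation exchanges the factors. In suitable coordinates the real points are $(u,\bar u)$, and $X^\circ$ is the second cone of type VI.

*Case $(4,2)$.* Here $P$, $P'$, $R$ have dimension three. The three sections $e_J$ form a basis $e_1,e_2,e_3$ of $P$. By Lemma 7, the left supports $e_JR_J$ intersect pairwise, so each $e_k/e_l$ is a quotient of elements of $R$. The same holds for $P'$. Therefore $d^\circ=\dim S=2$ and $m^\circ=6$, and we may regard $R$ as the space of linear forms on $\mathbb P^2$.

Write $e_1/e_3=u_1/v_1$ and $e_2/e_3=u_2/v_2$ with linear forms $u_k,v_k$. Since $e_1/e_2$ is also a quotient of linear forms, either $v_1,v_2$ or $u_1,u_2$ are proportional. If $v_1,v_2$ are not proportional, then $P$ is a rational multiple of $\langle1/v_1,1/v_2,1/u_1\rangle$, with poles on three distinct lines. In that case $\dim PR=1+3\cdot2=7$, which is false.

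So $v_1,v_2$ are proportional, and $P$ is a rational multiple of $R$. The same holds for $P'$. This gives a block of size six, which was excluded.

Theorem 1 is proved. □

## 4 Discussion

For every system in Theorem 1, optimization over the cone of non-negative Hermitian forms is a semidefinite problem of order $m$, and the results of [11, Section 2.3] apply. We now examine three natural classes of systems.

### 4.1 S-lemma with a parameter

Let $Q$ be a non-singular indefinite Hermitian matrix of order $r$. Let $H(t)$ be a Hermitian matrix polynomial such that

$$u^*H(t)u\ge0\quad\text{for all }t\in\mathbb R\text{ and all }u\in\mathbb C^r\text{ with }u^*Qu=0.\tag{12}$$

For each $t$ the S-lemma provides a multiplier. We can ask whether the multiplier can be chosen as a polynomial in $t$ without raising the degree.

**Corollary 1** *The following holds if and only if $r\le3$: for every $H$ of degree at most two satisfying (12), there is a real polynomial $\lambda$ of degree at most two with $H(t)-\lambda(t)Q\succeq0$ for all real $t$.*

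**Proof:**
Scrolls are exact, and the Hermitian forms vanishing on $\{u^*Qu=0\}$ are the multiples of $Q$. So the property is equivalent to exactness of the irreducible system $(u,tu)$ on the set $u^*Qu=0$.

For $r=2$ the quadric is flat, and the system is of type V. For $r=3$ it is of type III with $n_1=n_2=n_3=1$. In general $c=2r$ and $\dim N=r^2+3$, so (3) requires $r\le3$. □

### 4.2 Multivariate trigonometric polynomials

For a finite set $S\subset\mathbb Z^\nu$, consider the system $\{e^{ik\cdot\theta}\}_{k\in S}$ on the torus. By duality, it is exact if and only if every positive semidefinite function on $S-S$ extends to $\mathbb Z^\nu$. Rudin [14] showed that this can fail. For $\nu=2$ the following answer is due to Bakonyi and Nævdal [1]. We obtain it in every dimension.

**Corollary 2** *The system is exact if and only if $S$ is an arithmetic progression, or the union of two progressions that have the same step, lie on distinct lines, and differ in length by at most one.*

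**Proof:**
We may assume that $S-S$ generates $\mathbb Z^\nu$ and $\nu\ge1$. Let the system be exact. By Theorem 2, the toric variety of $S$ has minimal degree. Hence $S$ consists of all lattice points of a polytope of normalized volume $|S|-\nu$. By the theorem of Batyrev and Nill [2], there are two possibilities.

The first is an iterated pyramid over the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$. Then $c=\nu+6$ and $\dim N=|S|^2-|S-S|=\nu+15$. This contradicts (3).

In the second, $S$ consists of $\nu$ parallel rows over the vertices of a unimodular simplex. Let the rows contain $n_l+1$ points, with $n_1\ge\dots\ge n_\nu$ and $n=\sum n_l\ge1$. Then

$$c=2n+\nu-2,\qquad\dim N=n^2+2(n-n_1)+\nu-1.$$

So (3) becomes

$$2(n-n_1)+\nu-1\ \ge\ n(\nu-1)+\lfloor(\nu-1)^2/4\rfloor.$$

For $\nu\ge3$ the left side is at most $n(\nu-1)$, which is impossible. For $\nu=2$ we get $n_1\le n_2+1$.

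Conversely, one row gives a scroll. Two rows give the part of a scroll on which $|u_1|=|u_2|$. If $n_1=n_2+1$, this is type III with $Q=\operatorname{diag}(t_0^2+t_1^2,\,-1)$. If $n_1=n_2$, the condition says that $u_1+u_2$ and $i(u_1-u_2)$ have a common phase. This gives a real rational normal scroll, which is type V. □

### 4.3 Holomorphic systems

On the circle there are exact holomorphic systems of every size, and this is what makes the Nevanlinna–Pick problems of [11] tractable. On a compact hypersurface in several variables, under a natural non-degeneracy assumption, only the S-lemma remains.

**Corollary 3** *Let $\Delta$ be a compact connected real-analytic hypersurface in $\mathbb C^\nu$, $\nu\ge2$. Let $w_1,\dots,w_m$ be holomorphic near $\Delta$, with no common zero on $\Delta$. Suppose that the map $[w]$ to $\mathbb P^{m-1}$ has rank $\nu$ at some point of $\Delta$. If the system is exact, then $m=\nu+1$ and $X$ is the zero set of one Hermitian form.*

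**Proof:**
Here $d=2\nu-1$, so $c$ is odd. If $c=\dim N=1$, we are done. Otherwise (6) shows that $a$ is even. Then two independent functions $f_1,f_2$ of the system's span have a common phase on $\Delta$. Near a general point, $\Delta$ is therefore given by $\operatorname{Im}(f_2/f_1)=0$ and contains a complex hypersurface. This is impossible on the strictly convex part of $\Delta$, which is open and non-empty by compactness. □

### 4.4 Remaining cases

Two questions are left open. In the real case, reducible exact systems are obtained by joining irreducible ones along linear subspaces [3]. In the complex case there are other ways of joining. For example, the exact cone $\operatorname{Im}x_1\bar x_2=\operatorname{Im}x_1\bar x_3=0$ corresponds to the union of $\mathbb{RP}^2$ and $\mathbb{CP}^1$, which meet along a circle. It would be interesting to describe all such unions. It would also be useful to classify the exact systems for weighted sums of squares, as in [11, Section 2.2].

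## Appendix

We use the notation of Section 3. Equations are counted up to a constant factor.

**Lemma 7** *Let an irreducible system have $\dim N=2$. Then two distinct equations of rank two have different left supports and different right supports. There are at most three such equations. If there are three, then their left supports intersect pairwise non-trivially, and so do their right supports.*

**Proof:**
Two such equations $Q_1,Q_2$ span $\mathcal N$. The two supports of $\mathcal N$ have the same dimension $\delta\le4$.

If $\delta=2$, then $\mathcal N$ is a pencil of $2\times2$ matrices. It contains a matrix of rank one, which is impossible. This proves the first statement. If $\delta=4$, then all other members of the pencil have rank four.

Let $\delta=3$. Then the supports intersect as claimed. Choose bases so that $Q_k$ involves only $x_0,x_k,y_0,y_k$. Let $D_k\ne0$ be the determinant of this $2\times2$ matrix, and let $\gamma_k$ be its coefficient at $x_ky_k$. Then

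$$\det(\lambda Q_1+\mu Q_2)=\lambda\mu\,(\lambda\gamma_2D_1+\mu\gamma_1D_2).$$

If this cubic is not identically zero, it has at most three roots. Otherwise $\gamma_1=\gamma_2=0$, so $Q_k=x_0g_k-f_ky_0$. Then $(x_0,f_1,f_2;\ y_0,g_1,g_2)$ is a block of size three, which contradicts $\dim N=2$. □

**Lemma 8** *Let $U$ be a space of sections of a line bundle on $\tilde Y$, such that the image of the corresponding rational map has codimension at most one in projective space. Let $t,t'$ be non-constant rational functions with*

$$\dim(U\cap tU)\ge2,\qquad\dim(U\cap t'U)\ge2.$$

*Then either $t'$ is a fractional-linear function of $t$, or $U$ contains four independent elements $\theta,\ \theta t,\ \theta t',\ \theta tt'$.*

**Proof:**
Choose independent $u_1,u_3\in U$ such that $u_2=tu_1$ and $u_4=tu_3$ lie in $U$. The quadratic form $u_1u_4-u_2u_3$ is not identically zero on the projective space, because $t$ is not constant. It vanishes on the image. The image is irreducible, lies in no hyperplane, and has codimension at most one. So it is this quadric, and the quadric has rank three or four.

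The function $t$ is a coordinate on the ruling of the quadric by the subspaces $u_2-\lambda u_1=u_4-\lambda u_3=0$. In the same way, $t'$ is a coordinate on a ruling. A quadric of rank three has one ruling. A quadric of rank four has two, and $u_3/u_1$ is a coordinate on the second. So either $t'$ is fractional-linear in $t$, or the rank is four and $t'$ is fractional-linear in $u_3/u_1$. In the latter case $\langle u_1,u_2,u_3,u_4\rangle=\theta\langle1,t,t',tt'\rangle$ for a suitable $\theta\in\langle u_1,u_3\rangle$. □
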